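# Weak Slope and Smooth Approximation in Infinite Dimension

Claude

*Autonomous unpublished manuscript*

**Summary.** – *Let $f$ and $\sigma$ be continuous functions on a separable, infinite-dimensional Riemannian Hilbert manifold. It is proved that the weak slopes of $f$ and $-f$ are both at least $\sigma$ if and only if, for every $\varepsilon>0$, there is a smooth $g$ with $|g-f|<\varepsilon$ and $\|dg\|>\sigma-\varepsilon$. A one-sided approximation characterizes the weak slope of $f$ alone. The results also hold in $L^p(0,1)$, $1<p<\infty$, with $g$ of class $C^1$. A deformation theorem by diffeomorphisms follows, under Palais-Smale conditions on $f$ and $-f$.*

## 1. – Introduction.

Degiovanni and Marzocchi [6] associated with every continuous function $f$ on a metric space its weak slope $|df|$. They showed that the Ljusternik-Schnirelman and saddle point theorems remain true when $|df|$ replaces the norm of the differential. The corresponding deformation theory is in [4], and related notions were introduced independently in [11, 12].

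An older way to treat a nonsmooth function, used for instance by Warga [15], is to approximate it by smooth ones. From that point of view, $x$ should be called critical when every sequence of smooth functions $g_h$ converging uniformly to $f$ admits points $x_h\to x$ with $dg_h(x_h)\to0$. It is natural to ask whether the two approaches give the same theory.

In finite dimension, Vichery [14] has shown that homology forces the existence of such points $x_h$. In the opposite direction, approximations with controlled differential are known in terms of Clarke's subdifferential [5], or when a flow along which $f$ decreases is already given [10, 16]. In infinite dimension, following [9], Azagra and Cepedello Boiso [1] proved that every continuous function on a separable Hilbert manifold is a uniform limit of smooth functions without critical points (see [2] for Banach spaces). That theorem gives no lower bound for $\|dg\|$, while a lower bound is what the Palais-Smale condition is about.

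The difficulty is already visible for $f(x_1,x_2)=\|x_1\|-\|x_2\|$ on the product of two infinite-dimensional Hilbert spaces. The weak slopes of $f$ and $-f$ are everywhere at least $1$. However, the origin is critical in Clarke's sense, so there is no pseudo-gradient field along which to regularize.

The purpose of this paper is to answer the question, with the exact constant, for all continuous functions on a separable, infinite-dimensional Riemannian Hilbert manifold. The best lower bound which smooth uniform approximations can have for their differential is
$$\min\{|df|,\ |d(-f)|\}$$
(Theorems (4.3) and (5.1)). The weak slope $|df|$ itself is the best bound for a one-sided approximation, of the type of $\Gamma$-convergence with a continuous recovery map (Theorem (4.4)). The proofs cover, more generally, open subsets of Banach spaces with a basis and a $C^k$ norm satisfying (2.1); the approximations are then of class $C^k$.

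The main step, in section 3, turns the local deformations in the definition of $|df|$, which need be neither injective nor surjective, into a smooth flow. We exhaust the space by finite unions of small balls. An orbit leaving one of them is squeezed close to a finite-dimensional set, and is then carried along a path on which $f$ decreases. The same is done backward in time for $-f$. The use of unions of balls and of fresh directions comes from [1, 9], and that of nested tubes around finite-dimensional sets from infinite-dimensional topology [8]. The final averaging along orbits is a familiar device for Lyapunov functions.

Infinite dimension is essential to the method. Nothing is claimed here in finite dimension, in arbitrary Banach spaces, or for functions which are only lower semicontinuous.

In the last section we characterize critical points and prove a deformation theorem by diffeomorphisms.

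## 2. – The weak slope.

Throughout the paper $X$ is an infinite-dimensional real Banach space with a normalized Schauder basis $(e_n)$ and coordinate functionals $(e_n^*)$. We assume that the norm is of class $C^k$ away from the origin, $1\le k\le\infty$, and that
$$|e_n^*(x)|\le|e_n^*(y)|\ \text{ for all } n\quad\Longrightarrow\quad\|x\|\le\|y\|.\tag{2.1}$$
We denote by $X_n$ the span of $e_1,\dots,e_n$, by $\pi_n$ the coordinate projection on $X_n$, by $X_\infty$ the union of the $X_n$, and by $B(x,r)$ a closed ball. Open subsets of $X$ admit $C^k$ partitions of unity [3]. Hence continuous real functions can be approximated by $C^k$ functions within any positive continuous error.

Let $M$ be an open subset of $X$ with a Finsler structure [13]. This is a family of equivalent norms $\|\cdot\|_x$, $x\in M$, such that $\|v\|_y/\|v\|_x\to1$ as $y\to x$, uniformly in $v\ne0$. The dual norms are denoted in the same way. The Finsler distance $d$, truncated at $1$ if $M$ is disconnected, induces the topology of $M$ and satisfies
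$$d(y,z)/\|y-z\|_x\to1\qquad\text{as } y,z\to x,\ y\ne z.\tag{2.2}$$

Every separable metrizable smooth manifold modelled on $\ell^2$ is diffeomorphic to an open subset of $\ell^2$ [8]. So this setting includes all such Riemannian manifolds, with $k=\infty$. It also includes $L^p(0,1)$, $1<p<\infty$, with $k=1$: take the Haar basis and the square function norm, and regard the usual norm as a constant Finsler structure.

In the following $f:M\to\mathbb R$ is a continuous function.

(2.3) DEFINITION (see [6]). – The *weak slope* $|df|(x)$ is the supremum of the $\sigma\ge0$ for which there are a neighbourhood $U$ of $x$, $\delta>0$ and a continuous map $\mathcal H:U\times[0,\delta]\to M$ with
$$d(\mathcal H(v,t),v)\le t,\qquad f(\mathcal H(v,t))\le f(v)-\sigma t.$$
The point $x$ is *critical* for $f$ if $|df|(x)=0$. We also set
$$|Df|=\min\{|df|,\ |d(-f)|\}.$$

The weak slope is lower semicontinuous, and equals $\|df(x)\|_x$ if $f$ is of class $C^1$ [6, (2.6) and (2.12)]. By (2.2), $|df|(x)$ can be computed with the constant norm $\|\cdot\|_x$ in place of $d$.

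(2.4) EXAMPLE. – Let $X$ be a Hilbert space and $\eta>0$. Since the unit sphere $S$ is a retract of the ball [7], there is a continuous $\nu:X\to S$ with $\nu(v)=v/\|v\|$ for $\|v\|\ge\eta$. The map $\mathcal H(v,t)=v+t\nu(v/t)$, $\mathcal H(v,0)=v$, satisfies $\|\mathcal H(v,t)\|\ge\|v\|+(1-2\eta)t$. Hence $f(x)=-\|x\|$ has $|df|=1$ everywhere, while $|Df|(0)=0$. The same map proves the assertion on $\|x_1\|-\|x_2\|$ made in the introduction.

We first show that lower bounds pass to the limit.

(2.5) PROPOSITION. – *Let $U$ be a neighbourhood of $x\in M$ and let $\sigma>0$. Assume that for every $\eta>0$ there are $g\in C^1(M)$ and a continuous $r:M\to M$ such that, for all $v\in U$,*
$$\|dg(v)\|_v\ge\sigma,\quad g(v)\ge f(v)-\eta,\quad\|r(v)-v\|\le\eta,\quad g(r(v))\le f(v)+\eta,$$
*and $f\le f(v)+\eta$ on the segment $[v,r(v)]$. Then $|df|(x)\ge\sigma$.*

PROOF. – Let $0<\sigma'<\sigma$, and let $U_\delta$ be the ball of radius $\delta$ about $x$ for the norm $\|\cdot\|_x$. Choose $\delta$ so that $U_{4\delta}\subseteq U$ and all the functions $g$ satisfy $\|dg\|_x>\sigma'$ on $U_{4\delta}$. Fix $N$ with $\|\cdot\|_x\le N\|\cdot\|$.

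Starting from $v\in U_{2\delta}$, run along $[v,r(v)]$ in time $N\eta$. Then follow a locally Lipschitz field $W$ with $\|W\|_x\le1$ and $dg[W]\le-\sigma'$. This gives a continuous $\mathcal K:U_{2\delta}\times[0,\delta]\to M$ with
$$\|\mathcal K(v,t)-v\|_x\le t,\qquad f(\mathcal K(v,t))\le f(v)-\sigma't+(2+\sigma'N)\eta.$$

Given $\varepsilon>0$, let $t_j=2^{-j}\delta$ and let $\mathcal K_j$ be such a map for which the last term is at most $\varepsilon t_j/4$. For $v\in U_\delta$ and $t=(1+s)t_{j+1}$, $0\le s\le1$, set
$$\mathcal H(v,t)=\mathcal K_j\big(\mathcal K_{j+1}(v,(1-s)t),\,st\big),\qquad\mathcal H(v,0)=v.$$
Then $\mathcal H$ is continuous, $\|\mathcal H(v,t)-v\|_x\le t$ and $f(\mathcal H(v,t))\le f(v)-(\sigma'-\varepsilon)t$. ■

The rest of this section prepares the converse.

(2.6) DEFINITION. – A *gauge* is a $C^k$ function $b:M\to\,]0,+\infty[$ such that $\|db\|\le1/300$ and $B(x,100b(x))\subseteq M$ for every $x$.

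On $B(x,100b(x))$ we have $\frac23b(x)\le b\le\frac43b(x)$.

There are gauges with $b$ and $\|db\|$ below any given positive continuous function. Indeed, take Lipschitz $C^k$ functions $\beta_i:X\to[0,1]$, supported in small balls, such that the interiors of the sets $\{\beta_i=1\}$ cover $M$. Then set $b=\sum_i c_i\beta_i\prod_{l<i}(1-\beta_l)$ with sufficiently small $c_i>0$. In particular, a condition on $(x,y)$ which holds near the diagonal of $M\times M$ holds for all $y\in B(x,100b(x))$ if the gauge $b$ is small enough.

(2.7) DEFINITION. – For a piecewise $C^1$ path $\gamma:[t_0,t_1]\to M$ we set
$$L(\gamma)=\int_{t_0}^{t_1}\|\gamma'\|\,dt,\qquad\Delta(\gamma)=f(\gamma(t_1))-f(\gamma(t_0))+\int_{t_0}^{t_1}\|\gamma'\|_\gamma\,dt.$$
A continuous $\mu:M\to\,]0,1]$ is *admissible* for $f$ if, for every gauge $b$, there is a continuous $T:M\to M$ with
$$0<\|Tx-x\|\le b(x),\qquad\Delta([x,Tx])\le-\mu(x)\|Tx-x\|.$$

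Both $L$ and $\Delta$ are additive. Reversing a path exchanges the quantities $\Delta$ associated with $f$ and $-f$.

(2.8) LEMMA. – *If $|df|>1$ on $M$, there is an admissible function for $f$.*

PROOF. – Choose a continuous $\sigma$ with $1<\sigma<|df|$. We glue local deformations as in [6, (3.5)] and [4]. Take maps $\mathcal H_i$, $i\ge1$, as in Definition (2.3), defined for $t\le\delta_i$ on $d$-balls of radius $\delta_i$, with constants $\sigma_i\ge\sigma$ on these balls. We may assume that the open balls of half the radius cover $M$. Let $(\vartheta_i)$ be a locally finite partition of unity subordinate to them.

Let $t>0$ be a continuous function with $t<\delta_i/2$ on the support of $\vartheta_i$. Set $x_0=x$ and $x_i=\mathcal H_i(x_{i-1},\vartheta_i(x)t(x))$, where $x_i=x_{i-1}$ if $\vartheta_i(x)=0$. The final value $Tx$ depends continuously on $x$, and
$$d(Tx,x)\le t(x),\qquad f(Tx)\le f(x)-\sigma(x)t(x).$$
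In particular $Tx\ne x$.

Let $n(x)=\inf_{\|v\|=1}\|v\|_x$. If the function $t$ is small enough, then $\|Tx-x\|\le b(x)$ and, by (2.2), the Finsler length $l$ of $[x,Tx]$ satisfies
$$\tfrac12(1+\sigma(x))\,l\le\sigma(x)\,d(Tx,x),\qquad l\ge\tfrac12n(x)\|Tx-x\|.$$
Hence $\mu=\min\{1,(\sigma-1)n/4\}$ is admissible. ■

(2.9) LEMMA. – *Let $\mu$ be admissible for $f$, and let $\lambda$ be a gauge such that $\mu\ge\mu(x)/2$ on each $B(x,\lambda(x))$. Let $K\subseteq M\cap X_n$ be compact and let $\eta>0$.*

*Then there are $m\ge n$, a $C^\infty$ map $\Gamma:X_n\times\mathbb R\to X_m$ and a linear map $P:X\to X_n$ with $P=P\pi_m$ such that:*

*(a) $\Gamma(z,0)=z$, $P\Gamma(z,t)=z$, and $\partial_t\Gamma(z,t)=0$ unless $0<t<1$;*

*(b) for $z\in K$ the path $\Gamma_z=\Gamma(z,\cdot)|_{[0,1]}$ satisfies*
$$L(\Gamma_z)\le2\lambda(z),\qquad\Delta(\Gamma_z)\le-\tfrac14\mu(z)\lambda(z),$$
*and $\Delta\le\eta$ on each of its subarcs.*

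PROOF. – Let $\eta'>0$. Choose $T$ as in Definition (2.7) so that $L\le\eta'$ and $|\Delta|\le\eta'$ on every subarc of every segment $[x,Tx]$.

For $z\in K$ let $p_z:[0,+\infty[\,\to M$ be the polygonal path with $p_z(i)=T^iz$. Its length exceeds $\lambda(z)$, for otherwise $(T^iz)$ would converge in $B(z,\lambda(z))$ to a fixed point of $T$. The length is strictly increasing in time, so the time $t(z)$ at which it equals $\lambda(z)$ is continuous in $z$.

Let $\gamma_z(t)=p_z(t\,t(z))$, $0\le t\le1$. Then $\Delta\le2\eta'$ on subarcs of $\gamma_z$, and
$$\Delta(\gamma_z)\le-\tfrac12\mu(z)(\lambda(z)-\eta')+\eta'.$$
For small $\eta'$, the paths $\gamma_z$ therefore satisfy (b) with a uniform margin.

The map $z\mapsto\gamma_z'$ belongs to $C(K;L^1(0,1;X))$. Approximate it in this space by a finite sum $\sum_i c_i(z,t)v_i$, with $c_i\in C_c^\infty(X_n\times\,]0,1[)$ and $v_i\in X_\infty$. By adding to the $v_i$ small multiples of distinct basis vectors of large index, we may assume that their span $F$ meets $X_n$ only at $0$. Set
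$$\Gamma(z,t)=z+\sum_i v_i\int_0^tc_i(z,s)\,ds.$$
Since the paths $\gamma_z$ fill a compact set, (b) holds if the approximation is close enough. Finally, take $m$ with $X_n+F\subseteq X_m$, and compose $\pi_m$ with a projection of $X_m$ onto $X_n$ which vanishes on $F$. ■

## 3. – A flow for continuous functionals.

A set $R\subseteq M$ is called *locally finite-dimensional* if every point of $M$ has a neighbourhood whose intersection with $R$ lies in some $X_n$.

In this section $\mu$ is admissible for $f$, and $\ell$ is a gauge such that the values of $\mu$ on each ball $B(x,100\ell(x))$ differ at most by a factor $2$. We set
$$\lambda=10^{-4}\ell,\qquad\tau=\mu\lambda.$$
On such a ball the values of $\lambda$ differ at most by a factor $2$, and those of $\tau$ by a factor $4$. We use this without further mention.

A $C^k$ field $Y$ on $M$ with $\|Y\|=\ell$ has a complete $C^k$ flow $\varphi$. Indeed, for $|t|\le1$ the orbit of $x$ has bounded speed and stays in $B(x,2\ell(x))$.

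(3.1) THEOREM. – *Let $R\subseteq M$ be locally finite-dimensional. There is a $C^k$ field $Y$ with $\|Y\|=\ell$ such that the set*
$$G=\{x\in M:\ \Delta(\varphi_{[0,1]}x)\le-\tau(x)/10\}$$
*has the following properties:*

*(a) $\varphi_t(R)\subseteq G$ for every $t\ge0$;*

*(b) every point has a neighbourhood $U$ such that $\varphi_t(U)\subseteq G$ for all large $t$;*

*(c) if $\mu$ is admissible also for $-f$, then $G=M$.*

We construct the field first, and then study its orbits in three lemmas.

Let $\omega\in\,]0,1[$ be a numerical constant, to be fixed at the end. The letter $C$ denotes numerical constants independent of $\omega$. Put
$$N(x)=\sup_{\|v\|=1}\|v\|_x,\qquad\kappa=\min\{1/300,\ \omega\mu/N\}.$$
Choose a gauge $\rho$ with
$$\|d\rho\|<\kappa,\qquad100\rho\le\lambda,\qquad N\rho\le\omega\tau.\tag{3.2}$$
We take it so small that each $R\cap B(x,100\rho(x))$ lies in some $X_n$ and that, for $y\in B(x,100\rho(x))$ and $v\in X$,
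$$|f(y)-f(x)|\le\omega\tau(x),\quad N(y)\le2N(x),\quad\|v\|_y\le\|v\|_x+\omega\mu(x)\|v\|.\tag{3.3}$$
A path starting at $x$ is called *short* if $L\le30\rho(x)$. A short path has $\Delta\le C\omega\tau(x)$.

For a finite set $Z\subseteq M\cap X_\infty$ let
$$B_\theta(Z)=\bigcup_{z\in Z}B(z,\theta\rho(z)).$$
Fix $\frac12\le\theta_1<\theta_2<\dots<1$. Let $\zeta_i$ be a smooth nondecreasing function which vanishes exactly on $]-\infty,\theta_i]$ and equals $1$ on $[\theta_{i+1},+\infty[$. Set
$$\chi_{Z,i}(x)=\prod_{z\in Z}\zeta_i\big(\|x-z\|/\rho(z)\big).$$
This function is Lipschitz and of class $C^k$. Its zero set is $B_{\theta_i}(Z)$, and it equals $1$ outside $B_{\theta_{i+1}}(Z)$. If $Z\subseteq X_n$, then by (2.1) it is a nondecreasing function of the absolute values of the coordinates of index greater than $n$.

Let $(q_j)$ be a sequence in $M\cap X_\infty$ which is dense in $M$. We define inductively finite sets $Z_j\subseteq M\cap X_\infty$, basis vectors $a_j$, $C^k$ functions $\psi_j:X\to[0,1]$ and $C^k$ fields $V_j$ on $X$. With the notation
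$$A_j=B_{\theta_{2j}}(Z_j),\qquad D_j=\{\psi_j=0\},$$
they will satisfy
$$V_j=a_j\ \text{ outside } D_j,\qquad\{\psi_j<1\}\subseteq A_{j+1}.\tag{3.4}$$
We start from $\psi_0=1$, $V_0=a_0=e_1$, $Z_1=\{q_1\}$. Step $j\ge1$ has four parts. We omit the index $j$ from the auxiliary objects.

*The paths.* Choose $n$ with $Z_j\subseteq X_n$, and let
$$K=X_n\cap B_1(Z_j),\qquad K'=X_n\cap B_2(Z_j).$$
Let $\Gamma^+,P^+$ be given by Lemma (2.9) for $K'$ and $\eta=\omega\min_{K'}\tau$. In case (c), let $\Gamma^-,P^-$ be obtained in the same way from $-f$. Otherwise set $\Gamma^-(z,t)=z$ and $P^-=\pi_n$. We use the same $m$ for both signs.

Let $Q\subseteq M\cap X_m$ be the compact set filled by the paths $\Gamma^\pm_z$, $z\in K'$, and let $Q_\delta$ be its closed $\delta$-neighbourhood. Mollify the restriction of $\rho$ to $X_m$ near $Q$ and compose with $\pi_m$. This gives $h\in C^\infty(X)$ and $0<\delta\le\frac1{20}\min_Q\rho$ such that
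$$0.9\,\rho<h<1.1\,\rho,\qquad\|dh\|<\kappa\qquad\text{on } Q_{2\delta}.$$

*The direction.* Choose a basis vector $a_j\ne a_{j-1}$, of index greater than $m$, whose coordinate functional $\xi_j$ satisfies
$$\xi_j=0\quad\text{on}\quad R\cap\bigcup_{q\in Q}B(q,50\rho(q)).\tag{3.5}$$
This is possible because finitely many balls $B(q,100\rho(q))$ cover the union. We write
$$x=w+\xi a_j,\qquad w=z+y,\qquad\text{where }\xi=\xi_j(x),\ z=\pi_nx.$$
If $w\in Q_{2\delta}$ we put $s=\xi/h(w)$, and we consider the two slabs
$$\Sigma^\pm=\{x:\ w\in Q_{2\delta},\ 2\le\pm s\le3\}.$$
If $x\in B(q,\rho(q))$ with $q\in Z_j$, then $z\in K$, and $|\xi|$, $\|y\|$, $\|w-q\|$ are at most $\rho(q)$. It follows that $|s|<2$ at such a point, whenever $s$ is defined. So the slabs do not meet $B_1(Z_j)$.

*The field.* Let $\alpha:X_n\to[0,1]$ be smooth, supported in $K'$ and equal to $1$ near $K$. Let $\beta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,+\infty[$. Set
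$$W^\pm(w,t)=\alpha(P^\pm w)\,\beta\!\left(\frac{\|w-\Gamma^\pm(P^\pm w,t)\|}{\delta}\right)\partial_t\Gamma^\pm(P^\pm w,t),$$
$$W=W^+(w,s-2)-W^-(w,-s-2),\qquad S=\frac{W+s\,dh(w)[W]\,a_j}{h(w)}.$$
The field $S$ vanishes unless $w\in Q_\delta$ and $x\in\Sigma^+\cup\Sigma^-$. We extend it by zero to a $C^k$ field on $X$. With $\chi=\chi_{Z_j,2j}$, define
$$V_j=(1-\psi_{j-1})V_{j-1}+\psi_{j-1}a_j-\Lambda\,\chi(1-\chi)\,\xi\,y+S.$$
Here $\Lambda>0$ is chosen so large that, with $c_0=3/(128\operatorname{Lip}(\chi)^2)$,
$$z\in K,\quad\|y\|\le e^{-c_0\Lambda}\max_{Z_j}\rho\quad\Longrightarrow\quad\alpha(P^\pm w)=1,\quad\|w-P^\pm w\|\le\delta/2.\tag{3.6}$$
This is possible because $P^\pm z=z$.

*The next cut-off.* Let $\beta_1:X\to[0,1]$ be of class $C^k$, equal to $1$ on $Q_\delta$ and supported in the interior of $Q_{2\delta}$. Let $\beta_2$ be smooth, even, nonincreasing on $[0,+\infty[$, equal to $1$ on $[-3,3]$ and to $0$ outside $[-4,4]$. Set
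$$\psi_j(x)=\chi_{Z_j,2j+1}(x)\,\big(1-\beta_1(w)\beta_2(s)\big).$$
For fixed $w$, this is a nondecreasing function of $|\xi|$. The set $D_j$ contains $B_{\theta_{2j+1}}(Z_j)$ and $\{w\in Q_\delta,\ |s|\le3\}$. Hence $V_j=a_j$ outside $D_j$. The bounds on $h$, $\delta$ and $d\rho$ give
$$\psi_j(x)<1\quad\Longrightarrow\quad|\xi_j(x)|\le5\rho(x)\ \text{ and }\ x\in\bigcup_{q\in Q}B(q,5\rho(q)).\tag{3.7}$$
Moreover, a point with $\psi_j<1$ lies either in $B_{\theta_{2j+2}}(Z_j)$ or within distance $2\delta$ of the compact set
$$\hat Q=\{q+\xi a_j:\ q\in Q,\ |\xi|\le5\rho(q)\}.$$
On $\hat Q$ we have $2\delta\le\rho/4$. Cover $\hat Q$ by finitely many balls $B(q,\rho(q)/4)$ with $q\in\hat Q$. Let $Z_{j+1}$ consist of their centres, of $Z_j$ and of $q_{j+1}$. Then (3.4) holds, and the induction is complete.

Each of the closed sets
$$A_1\subseteq D_1\subseteq A_2\subseteq D_2\subseteq\cdots$$
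lies in the interior of the next, and their union is $M$. We also denote them, in this order, by $F_1,F_2,\dots$. Since $V_{j+1}=V_j$ on $D_j$, the fields $V_j$ define a $C^k$ field $V$ on $M$, and
$$V=(1-\psi_{j-1})a_{j-1}+\psi_{j-1}a_j\qquad\text{on } A_j\setminus D_{j-1},\tag{3.8}$$
$$V=a_j-\Lambda\chi(1-\chi)\xi y+S\qquad\text{on } D_j\setminus A_j.\tag{3.9}$$
Along the field (3.9) we have $\xi'=1$ outside the slabs, while in the slabs
$$s'=1/h(w),\qquad dw/ds=W.\tag{3.10}$$
Thus $V$ never vanishes. We set $Y=\ell V/\|V\|$.

(3.11) LEMMA. – *An arc of an orbit of $Y$ with both ends in $F_i$ is contained in $F_i$.*

PROOF. – Let $F_i$ be $A_j$ or $D_j$. Let $U_i$ be the field defined on all of $X$ by the formula, (3.8) or (3.9), which gives $V$ on $F_{i+1}\setminus F_i$.

On $F_i$ we have $U_i=a_j$. Moreover, $F_i$ meets each line parallel to $a_j$ in a segment symmetric with respect to $\{\xi_j=0\}$, possibly empty. So each point of $F_i$ is joined to $F_i\cap\{\xi_j=0\}$ by an arc of its $U_i$-orbit lying in $F_i$.

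If $F_i=A_j$, then $\xi_j'=1$ wherever $\xi_j=0$. If $F_i=D_j$, then $\xi_j'\ge0$ everywhere and $\xi_j'=1$ on $F_i$. In both cases we obtain:

$(*)$ on a $U_i$-orbit which meets $F_i$, the function $\xi_j$ vanishes exactly once, at a point of $F_i$, and the times spent in $F_i$ form an interval.

Consequently an orbit of $Y$ cannot leave $F_i$ and return to it while staying in $F_{i+1}$. Any compact arc lies in some $F_l$, and the assertion follows by descending induction on $l$. ■

(3.12) LEMMA. – *Let $\gamma$ be an arc of an orbit of $Y$, starting at $x$, whose interior lies in $A_j\setminus D_{j-1}$ or in $D_j\setminus A_j$. Then*
$$L(\gamma)\le20\lambda(x),\qquad\Delta(\gamma)\le C\omega\tau(x).$$
*In the first case $\gamma$ is short.*

PROOF. – In the first case, by (3.8), only the coordinates $\xi_{j-1}$ and $\xi_j$ vary. They are nondecreasing and, by (3.7), each varies only where its absolute value is at most $5\rho$. As long as $\gamma$ stays in $B(x,100\rho(x))$, each has therefore variation at most $14\rho(x)$. Hence $\gamma$ stays in that ball and is short.

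Consider the second case. An orbit of the field (3.9) which meets $\Sigma^+$ crosses it from $s=2$ to $s=3$, and then continues along a half-line parallel to $a_j$. The same holds backward in time for $\Sigma^-$. So $\gamma$ consists of at most two arcs in the slabs and three arcs outside them.

Outside the slabs, $z$ is constant and $\xi$ increases, with $|\xi|\le5\rho$. The component $y$ moves on a ray, outward for $\xi<0$ and inward for $\xi>0$. It moves only in $B_1(Z_j)$, where $\|y\|\le2\rho$. The previous argument shows that these arcs are short.

Parametrize an arc in $\Sigma^+$ by $t=s-2$. Since $P^+\partial_t\Gamma^+=0$, (3.10) shows that $\bar z=P^+w$ is constant and that
$$w'(t)=c(t)\,\partial_t\Gamma^+(\bar z,t),\qquad0\le c\le1.$$
If $c$ vanishes identically, the arc is short. Otherwise $\bar z\in K'$, and $\|w(t)-\Gamma^+(\bar z,t)\|\le\delta$ on the support of $c$. Let $[t_0,t_1]$ be the smallest interval containing this support; $w$ is constant before and after it. We have $L(w)\le2\lambda(\bar z)$ and, by (3.3),
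$$\Delta(w)\le\Delta\big(\Gamma^+_{\bar z}|_{[t_0,t_1]}\big)+C\omega\tau(\bar z).$$

The arc itself is $\tilde\gamma=w+s\,h(w)a_j$. By (3.2) and (3.3),
$$\|\tilde\gamma'\|\le(1+3\kappa(w))\|w'\|+h(w),$$
$$\|\tilde\gamma'\|_{\tilde\gamma}\le\|w'\|_w+C\omega\mu(w)\|w'\|+C\omega\tau(w),\qquad|f(\tilde\gamma)-f(w)|\le\omega\tau(w).$$
Therefore $L(\tilde\gamma)\le3\lambda(\bar z)$ and
$$\Delta(\tilde\gamma)\le\Delta\big(\Gamma^+_{\bar z}|_{[t_0,t_1]}\big)+C\omega\tau(\bar z).\tag{3.13}$$
By Lemma (2.9) the right hand side is at most $C\omega\tau(\bar z)$.

An arc in $\Sigma^-$, run backward, has the same form with $t=-s-2$, $\Gamma^-$ and $-f$. It satisfies the same estimates. All the points involved lie in $B(x,100\ell(x))$, so the assertion follows by addition. ■

Fix an orbit, and let $F_l$ be the first of the sets $F_i$ which it meets. By Lemmas (3.11) and (3.12), for $i\ge l$ the times spent in $F_i$ form a compact interval $I_i$. We call *pieces* of the orbit the arc corresponding to $I_l$ and the closures of the two arcs corresponding to each $I_{i+1}\setminus I_i$. They form a locally finite subdivision of the orbit.

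A piece with interior in $D_j\setminus A_j$ is called *steep* if it starts on $A_j$ or, in case (c), if it ends on $A_j$.

(3.14) LEMMA. – *A steep piece $\gamma$ starting at $x$ satisfies*
$$\Delta(\gamma)\le\left(C\omega-\tfrac1{16}\right)\tau(x).$$

PROOF. – Suppose that $\gamma$ starts on $A_j$. At that point $\chi=0$, $z\in K$ and $\|y\|\le\max_{Z_j}\rho$. Also $\xi\ge0$, since otherwise the orbit of (3.9) would continue inside $A_j$.

As long as $\chi<1$, the orbit stays in $D_j\cap B_1(Z_j)$, the component $z$ is constant, and
$$\frac{dy}{d\xi}=-\Lambda\chi(1-\chi)\,\xi\,y.$$
Since $\xi$ is bounded on $B_1(Z_j)$, the value $\chi=1$ is reached. By monotonicity $d\chi[y]\ge0$, so that $d\chi/d\xi\le\operatorname{Lip}(\chi)$ along the orbit. The values of $\xi$ for which $\frac14\le\chi\le\frac34$ thus have measure at least $1/(2\operatorname{Lip}(\chi))$. It follows that
$$\int\chi(1-\chi)\,\xi\,d\xi\ge\frac3{16}\cdot\frac1{8\operatorname{Lip}(\chi)^2}=c_0.$$

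Hence, when $\chi$ first equals $1$, the value $w_0$ of $w$ satisfies the conclusion of (3.6). In particular $w_0\in Q_\delta$. The orbit then moves parallel to $a_j$ up to $\Sigma^+$. There, with $\bar z=P^+w_0$, the solution of (3.10) is
$$w(t)=\Gamma^+(\bar z,t)+w_0-\bar z,\qquad0\le t\le1,$$
for which $c\equiv1$. All this takes place in $D_j$, hence within $\gamma$.

So (3.13) holds with $[t_0,t_1]=[0,1]$, and
$$\Delta(\Gamma^+_{\bar z})\le-\tau(\bar z)/4\le-\tau(x)/16.$$
The rest of $\gamma$ is estimated by Lemma (3.12). If $\gamma$ ends on $A_j$, reverse time, change the sign of $\xi$, and use $\Gamma^-$ and $-f$. ■

PROOF OF THEOREM (3.1). – Call a point $x$ *outgoing* if every $F_i$ met by its forward orbit contains $x$. By Lemma (3.11), the forward orbit of an outgoing point consists of outgoing points.

We first show that outgoing points belong to $G$, and that $G=M$ in case (c). On the forward orbit of an outgoing point, at least one of any four consecutive pieces is steep. In case (c) this is true on every whole orbit.

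The arc $\varphi_{[0,1]}x$ has $L\ge\ell(x)/2=5000\lambda(x)$. By Lemma (3.12), the pieces divide it into $p\ge125$ arcs. All of them, except possibly the first and the last, are whole pieces. So at least $p/8$ are steep, and Lemmas (3.12) and (3.14) give
$$\Delta(\varphi_{[0,1]}x)\le p\left(C\omega-\tfrac1{512}\right)\tau(x).$$
We fix $\omega$ so that the bracket is at most $-10^{-3}$. Then $x\in G$.

To prove (b), let $x$ be interior to $F_i$ and take $t_0>0$ with $\varphi_{t_0}x\notin F_i$. For $v$ near $x$ we also have $v\in F_i$ and $\varphi_{t_0}v\notin F_i$. By Lemma (3.11), $\varphi_{t_0}v$ is outgoing.

To prove (a), suppose that $x\in R$ is not outgoing. Then $x\in F_{i+1}\setminus F_i$ for some $i$, and its forward orbit reaches $F_i$ without leaving $F_{i+1}$. Let $F_i$ be $A_j$ or $D_j$. In the first case $x\in D_j$. In the second case $x$ is joined to $D_j$ by a short arc. In both cases, by (3.7), $x\in B(q,50\rho(q))$ for some $q$ in the set $Q$ of step $j$. By (3.5) we get $\xi_j(x)=0$. Since $x\notin F_i$, this contradicts $(*)$. ■

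## 4. – Approximation by smooth functionals.

In this section $\varepsilon$ denotes a positive continuous function on $M$.

(4.1) LEMMA. – *Let $|df|>1$ on $M$ and let $R\subseteq M$ be locally finite-dimensional. For every $\varepsilon$ there is $g\in C^k(M)$ such that*
$$\|dg(x)\|_x>1\ \text{ and }\ g>f-\varepsilon\ \text{ on } M,\qquad g<f+\varepsilon\ \text{ on } R.$$
*If $|Df|>1$ on $M$, we can have $g<f+\varepsilon$ on all of $M$.*

PROOF. – By Lemma (2.8) there is $\mu$ admissible for $f$. In the second case, taking a minimum, we make it admissible also for $-f$. Choose $\ell<\varepsilon$ as in section 3, so small that $|\Delta|<\varepsilon(x)/2$ on every path starting at $x$ with $L\le2\ell(x)$. Let $Y$, $\varphi$ and $G$ be given by Theorem (3.1).

Take $\tilde f,m\in C^k(M)$ with
$$|\tilde f-f|\le10^{-3}\tau,\qquad0\le m(x)-\|Y(x)\|_x\le10^{-3}\tau(x),$$
and set
$$J(x,t)=\tilde f(\varphi_tx)-\tilde f(x)+\int_0^tm(\varphi_sx)\,ds,\qquad g_0(x)=\tilde f(x)+\int_0^1J(x,t)\,dt.$$
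For $0\le t\le1$, $J(x,t)$ differs from $\Delta(\varphi_{[0,t]}x)$ by at most $\tau(x)/100$. Hence $|g_0-f|<\varepsilon$, and $J(\cdot,1)<0$ on $G$, which is closed in $M$. Differentiation along the flow gives
$$dg_0(x)[Y(x)]=J(x,1)-m(x).$$

Let $\vartheta:M\to[0,1]$ be of class $C^k$, equal to $0$ on $G$ and to $1$ on $\{J(\cdot,1)\ge0\}$. The function $p=\vartheta\,(1+J(\cdot,1)^2)$ is nonnegative, vanishes on $G$, and satisfies $p>J(\cdot,1)$. Define
$$g(x)=g_0(x)+\int_0^{+\infty}p(\varphi_tx)\,dt.$$
By (b) of Theorem (3.1), the integral extends locally over a bounded interval, so $g\in C^k(M)$. We have
$$dg(x)[Y(x)]=J(x,1)-m(x)-p(x)<-\|Y(x)\|_x,$$
whence $\|dg(x)\|_x>1$. Finally $g\ge g_0$. Equality holds on $R$ by (a), and everywhere in case (c). ■

(4.2) LEMMA. – *For every gauge $b$ there is a continuous $r:M\to M$ such that $\|r(x)-x\|\le2b(x)$ and $r(M)$ is locally finite-dimensional.*

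PROOF. – Take a locally finite partition of unity $(\vartheta_i)$ and points $z_i\in X_{n_i}$ with $\|x-z_i\|\le b(x)$ on the support of $\vartheta_i$. Take a continuous function $\nu$ with $\nu\ge n_i+2$ on that support, for every $i$. Put $e(n+t)=(1-t)e_n+te_{n+1}$ for $0\le t\le1$, and
$$r(x)=\sum_i\vartheta_i(x)z_i+b(x)\,e(\nu(x)).$$
The coordinates of $r(x)$ of index greater than $\nu(x)+1$ vanish. One coordinate of index at least $\nu(x)-1$ is at least $b(x)/2$, hence at least $b(r(x))/4$.

If $r(x_h)\to y\in M$, then $e^*_{n_h}(r(x_h))\to0$ whenever $n_h\to\infty$. Therefore $(\nu(x_h))$ is bounded. So $\nu$ is bounded on the preimage of some neighbourhood of $y$, which proves the assertion. ■

We can now prove the two main results.

(4.3) THEOREM. – *Let $X$ and $M$ be as in section 2, and let $f,\sigma:M\to\mathbb R$ be continuous. The following facts are equivalent:*

*(a) $|df|\ge\sigma$ and $|d(-f)|\ge\sigma$ on $M$;*

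*(b) for every positive continuous $\varepsilon$ there is $g\in C^k(M)$ such that, for all $x\in M$,*
$$|g(x)-f(x)|<\varepsilon(x),\qquad\|dg(x)\|_x>\sigma(x)-\varepsilon(x);$$

*(c) the same holds for every constant $\varepsilon>0$, with $g\in C^1(M)$.*

PROOF. – Assume (a). On the open set $\Omega=\{\sigma>\varepsilon/2\}$ consider the Finsler structure $(\sigma(x)-\varepsilon(x)/2)\|\cdot\|_x$. With respect to it, $|Df|>1$. By Lemma (4.1) there is $g_1\in C^k(\Omega)$ with $|g_1-f|<\varepsilon$ and, in the original structure, $\|dg_1\|>\sigma-\varepsilon/2$.

Take any $g_2\in C^k(M)$ with $|g_2-f|<\varepsilon$. Let $\vartheta:M\to[0,1]$ be of class $C^k$, supported in $\Omega$ and equal to $1$ near $\{\sigma\ge\varepsilon\}$. Then $g=\vartheta g_1+(1-\vartheta)g_2$ satisfies (b), because the condition on $dg$ is empty where $\sigma<\varepsilon$.

Clearly (b) implies (c). If (c) holds, apply Proposition (2.5) to $f$ and to $-f$, with $r$ the identity and any positive constant smaller than $\sigma(x)$. This gives (a). ■

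(4.4) THEOREM. – *Let $X$ and $M$ be as in section 2, and let $f,\sigma:M\to\mathbb R$ be continuous. The following facts are equivalent:*

*(a) $|df|\ge\sigma$ on $M$;*

*(b) for every positive continuous $\varepsilon$ there are $g\in C^k(M)$ and a continuous $r:M\to M$ such that, for all $x\in M$,*
$$g(x)>f(x)-\varepsilon(x),\qquad d(r(x),x)<\varepsilon(x),\qquad g(r(x))<f(x)+\varepsilon(x),$$
$$\|dg(x)\|_x>\sigma(x)-\varepsilon(x).$$

PROOF. – Assume (a). By Lemma (4.2) we can choose $r$, with $R=r(M)$ locally finite-dimensional, so that
$$d(r(x),x)<\varepsilon(x),\qquad f(r(x))<f(x)+\varepsilon(x)/2,\qquad\varepsilon(r(x))<2\varepsilon(x).$$
Repeat the previous proof with the same $\Omega$, but use the first part of Lemma (4.1), the set $R\cap\Omega$, and the error $\varepsilon/4$ for $g_1$ and $g_2$. We obtain $g>f-\varepsilon$ and the bound for $dg$ on $M$, together with $g<f+\varepsilon/4$ on $R$. This proves (b).

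Conversely, given $\eta>0$, choose $\varepsilon\le\eta$ so small that $d(v',v)<\varepsilon(v)$ implies $\|v'-v\|\le\eta$, $[v,v']\subseteq M$, and $f\le f(v)+\eta$ on $[v,v']$. Then (a) follows from Proposition (2.5). ■

(4.5) REMARK. – The map $r$ constructed above is homotopic to the identity. Consider a class of compact sets which is stable under such maps, for instance a Ljusternik-Schnirelman class of [6]. If $\varepsilon$ is constant, the minimax values of $f$ and $g$ over this class differ by at most $\varepsilon$. Thus the one-sided approximation retains both these values and the lower bounds for the slope.

## 5. – Critical points and deformations.

We keep the assumptions of section 2. The first result answers the question raised in the introduction.

(5.1) THEOREM. – *Let $f:M\to\mathbb R$ be continuous. Then:*

*(a) if $g_h\in C^1(M)$ and $g_h\to f$ uniformly, for every $x\in M$ there are $x_h\to x$ with*
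$$\limsup_h\|dg_h(x_h)\|_{x_h}\le|Df|(x);$$

*(b) there are $g_h\in C^k(M)$, converging uniformly to $f$, such that for every $x\in M$ and all $x_h\to x$*
$$\liminf_h\|dg_h(x_h)\|_{x_h}\ge|Df|(x).$$

*In particular, $x$ is critical for $f$ or for $-f$ if and only if every sequence of $C^k$ functions $g_h$ converging uniformly to $f$ admits points $x_h\to x$ with $dg_h(x_h)\to0$.*

PROOF. – If (a) fails, there are $\sigma>|Df|(x)$, a neighbourhood $U$ of $x$ and a subsequence with $\|dg_h\|\ge\sigma$ on $U$. This contradicts Proposition (2.5), applied to $f$ and $-f$.

Since $|Df|$ is lower semicontinuous, it is the limit of an increasing sequence of continuous functions $\sigma_h$. Let $g_h$ be given by Theorem (4.3) for $\sigma_h$ and $\varepsilon=1/h$. If $x_h\to x$, the lower limit in (b) is at least $\sigma_i(x)$ for every $i$. ■

For the sequence in (b), the norms of the differentials therefore $\Gamma$-converge to $|Df|$.

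The deformations of [4, 6] are only continuous maps, while those of the smooth theory [13] are flows. We can now recover the latter form. Recall from [6] that $f$ satisfies the Palais-Smale condition at level $c$ if every sequence with $f(x_h)\to c$ and $|df|(x_h)\to0$ has a convergent subsequence.

(5.2) THEOREM. – *Let $(M,d)$ be complete, $f:M\to\mathbb R$ continuous and $a<b$. Assume that, for every $c\in[a,b]$, $f$ satisfies the Palais-Smale condition at level $c$ and $-f$ satisfies it at level $-c$. Assume also that $f^{-1}([a,b])$ contains no critical point of $f$ or $-f$.*

*Then for every constant $\varepsilon>0$ there is a $C^k$ flow $(\Phi_t)_{t\in\mathbb R}$ on $M$ such that:*

*(a) $\Phi_1(\{f\le b\})\subseteq\{f\le a\}$;*

*(b) $f\circ\Phi_t\le f+\varepsilon$ for $t\ge0$;*

*(c) $\Phi_t$ is the identity outside $\Omega=\{a-\varepsilon<f<b+\varepsilon\}$.*

PROOF. – By the Palais-Smale conditions and the lower semicontinuity of $|Df|$, after reducing $\varepsilon$ we have $|Df|\ge2\sigma$ on $\Omega$, for some constant $\sigma>0$. Theorem (4.3) gives $g\in C^k(\Omega)$ with $|g-f|<\varepsilon/4$ and $\|dg\|>\sigma$. By a partition of unity we find a $C^k$ field $W$ on $\Omega$ with $\|W(x)\|_x\le1$ and $dg[W]\le-\sigma$.

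Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[a-\varepsilon/4,b+\varepsilon/4]$ and supported in $[a-\varepsilon/2,b+\varepsilon/2]$. The field
$$\sigma^{-1}(b-a+\varepsilon)\,\vartheta(g)\,W$$
extends by zero to a $C^k$ field on $M$, bounded in the Finsler norm. Its flow $\Phi$ is complete and satisfies (c). The function $g$ is nonincreasing along the orbits in $\Omega$, which gives (b). If $x\in\Omega$ and $f(x)\le b$, then $g(\Phi_1x)\le a-\varepsilon/4$, which gives (a). ■

(5.3) REMARK. – The assumptions on $-f$ cannot be dropped. The function $f(x)=-\|x\|$ of Example (2.4) has $|df|=1$ everywhere, but no homeomorphism of $X$ maps $\{f\le1\}=X$ into $\{f\le-1\}$. Together with Theorem (4.3), the same example shows that the approximation in Theorem (4.4) cannot in general be made uniform.
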